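# Beyond Stationarity: Managing Repercussions under Arbitrary Drift, with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's repercussions occur after it is deployed, but the evidence about them is collected beforehand. The THEIA algorithm of Weber et al. connects the two by assuming i.i.d. data. Under that assumption it satisfies constraints on repercussions with high confidence and is consistent. We introduce HORAE, an algorithm that has these guarantees on i.i.d. data and extends them to dependent data whose distribution changes arbitrarily. For every data-generating process, a model released at a uniformly random time violates its constraints on the population that arrives *next* with probability at most $\delta$. HORAE is consistent without any smoothness or mixing condition on the drift. We also determine the sample complexity of this problem up to universal constants, simultaneously in the confidence level, the margin, the group sizes, the deployment length, and the numbers of models, constraints and regimes.

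## 1 Introduction

Predictions that inform decisions about lending, education or online content affect the people they concern. Weber et al. [1] showed how to constrain these effects using only the logs of an earlier classifier. Their algorithm, THEIA, returns either a model or "No Solution Found" (NSF). Their Theorem 2 states that each constraint holds with a user-chosen probability. Their Theorem 3 states that, under regularity and margin conditions, an acceptable model is returned with probability tending to one. Both theorems require i.i.d. data, and no rate of convergence is given. The authors leave open the case in which the link between predictions and repercussions changes over time.

**Lending example.** A bank wants a new classifier that will not raise financial distress in any of several age groups. Interest rates, employment and the applicant pool may change gradually, seasonally or abruptly, and the bank has no model of these changes. No useful promise can be made for a fixed release date, since conditions could deteriorate the following day. However, the bank can use its logs to check how its *earlier* choices of model would have fared in the period after each choice. We show that such checks give a guarantee for a randomly chosen release date, and that they can be organized to use an optimal amount of data.

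**Contributions.** We prove the following.

**1)** HORAE satisfies the constraints with high confidence under arbitrary drift, on average over the release time. On i.i.d. data it does so at every sample size.

**2)** It is consistent whenever some model is strictly acceptable in a weak, time-averaged sense. It also has a finite-sample guarantee that lets the acceptable model change.

**3)** The optimal sample complexity is
$$\Theta\!\left(\frac1\delta\left[S\Big(W+\frac{\log(K/\delta)}{p\varepsilon^2}\Big)\log N+\frac{\log k}{p\varepsilon^2}\right]\right).$$
Here there are $N$ models and $k$ constraints on groups of mass at least $p$. In each of $S$ regimes some model meets the constraints with margin $\varepsilon$, and the guarantee must cover at least $W$ future rounds. We have $K=1$ if each constraint must hold with probability $1-\delta$, as in [1], and $K=k$ if all must hold together.

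## 2 Problem formulation

In round $t=1,2,\dots$ an individual arrives with features $X_t$, label $Y_t$, and a potential repercussion $R_t(y)$ for each of finitely many predictions $y$. Let $(\mathcal F_t)$ be a filtration to which the process is adapted, and let $P_t$ be the individual's conditional law given $\mathcal F_{t-1}$. **The laws $P_t$ are arbitrary and unknown.** The i.i.d. case is $P_t\equiv P$.

An $\mathcal F_{t-1}$-measurable behavior model $\beta_t$ draws $\widehat Y_t\sim\beta_t(X_t,\cdot)$ using fresh randomness. The dataset $D_n$ records $X_t$, $Y_t$, $\widehat Y_t$, $\beta_t(X_t,\widehat Y_t)$ and $R_t(\widehat Y_t)$ for $t\le n$. The learner's random bits are independent of this process.

The candidate classifiers are $\pi_\theta$, $\theta\in\Theta$, with $\Theta$ countable. For an interval $I$ of rounds, the error rate of $\theta$ is
$$L(\theta,I)=\frac1{|I|}\sum_{t\in I}\big(1-\pi_\theta(X_t,Y_t)\big).$$

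**Quantifying repercussions.** Constraint $j\in[k]$ has a group indicator $c_j(X,Y)\in\{0,1\}$ and a tolerance $\tau_j$. Define
$$\rho_{t,j}=P_t(c_j=1),\qquad \mu_{t,j}(\theta)=\mathbf E_{P_t}\Big[c_j\Big(\sum_y\pi_\theta(X,y)R(y)-\tau_j\Big)\Big],\qquad g_j(\theta,I)=\frac{\sum_{t\in I}\mu_{t,j}(\theta)}{\sum_{t\in I}\rho_{t,j}},$$
with $0/0=0$. Thus $g_j(\theta,I)$ is the mean repercussion on members of group $j$ who arrive during $I$, minus $\tau_j$. On i.i.d. data it equals the objective $g_j(\theta)$ of [1]. We set $g_j(\mathrm{NSF},I)=0$ and $L(\mathrm{NSF},I)=1$.

A model **violates** $J\subseteq[k]$ on $I$ if $g_j(\theta,I)>0$ for some $j\in J$. It has **margin $(\varepsilon,p)$** on $I$ if $g_j(\theta,I)\le-\varepsilon$ and $\sum_{t\in I}\rho_{t,j}\ge p|I|$ for every $j$.

In *marginal mode*, $\mathcal J$ is the family of singletons and $K=1$. In *joint mode*, $\mathcal J=\{[k]\}$ and $K=k$. Unequal confidence levels are handled by taking $\delta=\min_j\delta_j$.

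**Algorithmic properties of interest.** A model released at time $n$ carries a *warranty* for the next $w$ rounds. We ask that, for every process, every $T\ge1$ and every $J\in\mathcal J$,
$$\frac1T\sum_{n=1}^T\Pr\big(a(D_n)\text{ violates }J\text{ on }(n,n+w]\big)\le\delta. \tag{1}$$
This is the Seldonian guarantee [2] at a uniformly random release time. The averaging cannot be dropped: if every prediction may become harmful in round $n+1$, a guarantee at the fixed time $n$ forces NSF with probability at least $1-\delta$. Subject to (1), we want to return a model as early as possible.

## 3 Enforcing repercussion constraints under drift

**Deriving estimates.** As in [1], we use importance sampling:
$$Z_{t,j}(\theta)=c_j(X_t,Y_t)\Big(\frac{\pi_\theta(X_t,\widehat Y_t)}{\beta_t(X_t,\widehat Y_t)}R_t(\widehat Y_t)-\tau_j\Big).$$

**Assumption 1.** $\beta_t(x,y)>0$ whenever $\pi_\theta(x,y)>0$, and $|Z_{t,j}(\theta)|\le1$ for all $t,j,\theta$.

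After rescaling, these are the support and boundedness conditions of the Hoeffding version of THEIA. Averaging over $\widehat Y_t$ gives $\mathbf E[Z_{t,j}(\theta)\mid\mathcal F_{t-1}]=\mu_{t,j}(\theta)$.

**Bounds on repercussions.** Fix $\delta\in(0,1/2)$, $\varepsilon,p\in(0,1]$, a strictly positive prior $q$ on $\Theta$, and an integer $\lambda\ge\log(192K/\delta^2)$. Put
$$B=\Big\lceil\frac{160}{p\varepsilon^2}\Big\rceil,\qquad w=3\lambda B,\qquad m(\theta)=\Big\lceil B\Big(\log\frac k{q(\theta)}+4\lambda\Big)\Big\rceil .$$
For $b\in\{0,\varepsilon/2\}$, the following score measures the evidence that $g_j(\theta,I)<-b$:
$$\Lambda^b_j(\theta,I)=-\frac\varepsilon{20}\sum_{t\in I}\Big(Z_{t,j}(\theta)+\big(b+\tfrac\varepsilon4\big)c_j(X_t,Y_t)\Big).$$
We use it in two ways.

- *Audit.* A model is **flagged** for $J$ on $I$ if $\Lambda^0_j(\theta,I)<\lambda$ for some $j\in J$. NSF is never flagged.
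- *Screen.* A model is **awake** at time $n$ if $n\ge m(\theta)$ and $\Lambda_j^{\varepsilon/2}(\theta,(n-m(\theta),n])\ge\log(1/q(\theta))+2\lambda$ for all $j$.

The screen serves only the i.i.d. guarantees. It may be switched off, in which case all models are awake and we set $m(\theta)=0$.

**Complete algorithm.** HORAE replays its own earlier choices and records how often they were flagged in the following window. It releases a model only if this record is within a budget. One set of weights tracks the constraints that are using up the budget. A second set steers the choice of model away from those constraints.

> **Algorithm 1: HORAE**
>
> **Input:** $D_n$, the parameters above, a start time $t_0\le n$ (default $0$), and an accuracy weight $\alpha\in[0,\delta/48]$.
>
> 1. Let $n_0<\dots<n_i=n$ be the integers in $[t_0,n]$ congruent to $n$ modulo $w$. Let $I_l=(n_l,n_l+w]$. Set $v_0=q$ and $F_J(0)=0$ for $J\in\mathcal J$.
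> 2. Let $Q_l$ denote $v_l$ conditioned on the models awake at $n_l$, or the point mass at NSF if none is awake. A bar denotes an average under $Q_l$. For each epoch $l=0,\dots,i-1$:
>    - Let $\phi_{l,J}(\theta)$ indicate that $\theta$ is flagged for $J$ on $I_l$. Set $F_J(l+1)=F_J(l)+\bar\phi_{l,J}$.
>    - With probabilities $\omega_l(J)\propto e^{\lambda F_J(l)}$, set
>    $$\ell_l(\theta)=\frac1\lambda\log\sum_{J\in\mathcal J}\omega_l(J)e^{\lambda\phi_{l,J}(\theta)}\in[0,1],\qquad x_l(\theta)=\frac{\ell_l(\theta)+\alpha L(\theta,I_l)}4 .$$
>    - Set $v_l'(\theta)=v_l(\theta)(1+\bar x_l-x_l(\theta))$ for awake $\theta$, and $v_l'(\theta)=v_l(\theta)$ otherwise.
>    - Set $v_{l+1}=(1-\gamma_l)v_l'+\gamma_lq$, where $\gamma_l=\bar\ell_l/32$.
> 3. *Budget test.* If $\max_JF_J(i)+1\le\frac\delta2\lfloor n/w\rfloor$, return a draw from $Q_i$. Otherwise return NSF.

Both updates preserve total weight, so each $v_l$ is a strictly positive probability distribution.

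## 4 Theoretical results

Assumption 1 is in force throughout. The first theorem requires nothing further. In particular, it does not assume that an acceptable model exists.

**Theorem 1 (High-confidence guarantee).** *For every process, every $T\ge\max(t_0,1)$ and every $J\in\mathcal J$, HORAE satisfies*
$$\sum_{n=t_0}^T\Pr\big(a(D_n)\text{ violates }J\text{ on }(n,n+w]\big)\le\delta T .$$
*If the data are i.i.d. and the screen is on, then $\Pr(\max_jg_j(a(D_n))>0)\le e^{-2\lambda}\le\delta$ for every $n\ge t_0$.* **Proof.** See Appendix B.

The next theorem bounds the amount of data needed to avoid NSF. The distribution may change in every round, even within a regime, and HORAE is not told the regimes.

**Theorem 2 (Finite-sample guarantee).** *Let $t_0=0$. Then $\Pr(a(D_n)=\mathrm{NSF})\le\delta$ in each of the following cases.*

*(a) The rounds $1,\dots,n$ split into $S$ consecutive deterministic intervals, called regimes. For each $s$, a fixed model $\theta_s$ almost surely has margin $(\varepsilon,p)$ on every subinterval of regime $s$ of length at least $w$. The last regime has length at least $m(\theta_S)$, and*
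$$n\ge\frac{300}\delta\Big[B\log k+\sum_{s=1}^S\Big(w\log\frac e{q(\theta_s)}+m(\theta_s)\Big)\Big].$$

*(b) The data are i.i.d., the screen is on, $\theta^\star$ has margin $(\varepsilon,p)$, and $n\ge m(\theta^\star)+(5w+12B\log k)/\delta$.*

To remove the inputs $\varepsilon$ and $p$, we run HORAE in stages. For $2^r\le n<2^{r+1}$, algorithm $a_\infty$ uses joint mode, the screen, confidence level $\delta/3$, start time $t_0=2^r$, and
$$\varepsilon_r=p_r=\frac1{r+1},\qquad\alpha_r=\frac\delta{144(r+1)},\qquad\lambda_r=\Big\lceil r+\log\frac{1728k}{\delta^2}+\frac{2^r}{(r+1)^5}\Big\rceil .$$
Its warranty interval $I(n)=(n,n+w_r]$ has length of order $n/\log^2n$.

**Assumption 2.** There are $\theta^\star\in\Theta$ and $\kappa\in(0,1]$ such that
$$\inf_{M\ge1}\ \limsup_{T\to\infty}\ \frac1T\sum_{n=0}^{T-1}\mathbf E\chi_M(n)=0,\qquad\text{where}\quad \chi_M(n)=\mathbf 1\Big\{\max_j\sum_{t=n+1}^{n+M}\mu_{t,j}(\theta^\star)>-\kappa M\Big\}.$$

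Taking $M=1$ covers any drift under which $\max_j\mu_{t,j}(\theta^\star)\le-\kappa$ outside a set of rounds of density zero. By the ergodic theorem, the assumption also holds when the sequences $\mu_{t,j}(\theta^\star)$ are stationary and ergodic with negative means.

**Theorem 3 (Consistency guarantee).**

*(a) For every process, $a_\infty$ satisfies (1) with $J=[k]$ and warranty $I(n)$. On i.i.d. data, $\Pr(\max_jg_j(a_\infty(D_n))>0)\le\delta$ for every $n$.*

*(b) Under Assumption 2,*
$$\frac1T\sum_{n=1}^T\Pr\Big(a_\infty(D_n)\ne\mathrm{NSF},\ \max_jg_j(a_\infty(D_n),I(n))\le0\Big)\to1 .$$

*(c) Suppose there are constants $\kappa>0$ and $M_0$ such that $\sum_{t\in I}\mu_{t,j}(\theta^\star)\le-\kappa|I|$ almost surely for all $j$ and all intervals with $|I|\ge M_0$. Then $\Pr(a_\infty(D_n)=\mathrm{NSF})\to0$, and*
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbf E\big[L(a_\infty(D_n),I(n))-L(\theta^\star,I(n))\big]\le0 .$$
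*On i.i.d. data this hypothesis holds whenever $\max_jg_j(\theta^\star)<0$, and the probability in (b) then tends to one without averaging.* **Proof.** See Appendix D.

On i.i.d. data, Theorem 3 gives the conclusions of Theorems 2 and 3 of [1]. It allows any positive margin and adds an accuracy guarantee. Countability takes the place of the smoothness and covering conditions of [1]. Continuously parameterized classes, such as softmax networks, are handled by passing to a countable dense set of parameters. On i.i.d. data this preserves strict acceptability by dominated convergence. Under drift it preserves Assumption 2 if repercussions are bounded and the continuity is uniform in $x$.

Finally, we compare HORAE with all possible procedures. A *release rule* with horizon $T$ reads the data in order and stops at a possibly randomized stopping time $\nu\le T$. It returns either NSF or any stochastic classifier, not necessarily in $\Theta$, with a finite warranty length $w\ge W$ of its choice.

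- The rule is *safe* if, for every process and every $J\in\mathcal J$, it violates $J$ on $(\nu,\nu+w]$ with probability at most $\delta$.
- The rule is *useful* if it returns NSF with probability at most $1/2$ whenever time splits into at most $S$ regimes, in each of which some fixed model of $\Theta$ has margin $(\varepsilon,p)$ in every round.

Let $T^\star$ be the least horizon at which a safe and useful rule exists for every problem with $N$ models and $k$ constraints.

**Theorem 4 (Optimal sample complexity).** *Let $N\ge2$, $k,S,W\ge1$, $\delta\le1/100$, $\varepsilon\le1/16$ and $p\le1/2$. In both modes, up to universal constants,*
$$T^\star\asymp\frac1\delta\left[S\Big(W+\frac{\log(K/\delta)}{p\varepsilon^2}\Big)\log N+\frac{\log k}{p\varepsilon^2}\right].$$
*HORAE with the screen off attains this rate with NSF probability at most $\delta$. The lower bound holds for threshold classifiers and independent rounds. Moreover, a safe rule that is required to be useful only on i.i.d. data still needs a horizon of order at least $\big(W+\log(k/\delta)/(p\varepsilon^2)\big)/\delta$.* **Proof.** See Appendix E.

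For comparison, if the data are *promised* to be i.i.d., the screen alone succeeds in both modes with $O(\log(Nk/\delta)/(p\varepsilon^2))$ samples. Drift therefore has three effects. It costs a factor $1/\delta$. It makes $\log N$ multiply the confidence term. It also makes joint guarantees strictly more expensive than marginal ones. When the data merely happen to be i.i.d., Theorem 2(b) shows that protection against drift costs only an additive term independent of $\Theta$. By the last statement of Theorem 4, that term is necessary.

## 5 Related work

**Seldonian algorithms.** The framework is due to Thomas et al. [2]. Metevier et al. [3] and Weber et al. [1] developed it for logged bandit feedback, and Cho et al. [4] avoid data splitting in safe multi-objective policy improvement. These results assume stationarity.

**Guarantees under shift.** Chandak et al. [5] forecast future performance under a smooth parametric trend and obtain asymptotic coverage. Other work bounds the size of the shift [6] or confines it to demographic proportions [7]. Confidence sequences remain valid under drift for weighted averages of *past* risks; see [8] for a recent example. Theorem 1 concerns future rounds, holds at every horizon, and does not restrict the drift.

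**Selective prediction.** The idea of predicting an arbitrary sequence on a randomly chosen window comes from Drucker [9] and Qiao and Valiant [10]. The closest work to ours in technique is [11], which applies exponential weights to blocks. It obtains expected excess risk $O((\log\log N+\log\log T)/\log T)$ in general and $O(\log N/T)$ when some model has zero loss. It also shows that finite VC dimension is insufficient. Those results concern one fully observed loss. Our problem has several noisy counterfactual constraints, and its guarantee must hold even when no model is acceptable.

**Online risk control.** SafePredict [12] uses refusals to bound the long-run error of a given predictor on arbitrary data, and Feldman et al. [13] control several long-run risks online. Our budget test has the same spirit, applied to the event that a frozen model fails on a future window.

**Tools.** Our update combines sleeping experts [14], the Prod update [15, 16], loss-dependent weight sharing [17], and exponential potentials over constraints [18]. The lower bound uses Littlestone's bisection adversary [19] and the standard second-moment method for mixtures.

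## 6 Conclusions

Repercussion constraints can be enforced with high confidence under arbitrary drift once the release time is randomized, and Theorem 4 determines the cost in data. Our results extend the bounded-estimate version of THEIA and do not treat its $t$-test version. As in [1], we do not model the effect of deployment on who arrives later. HORAE also maintains weights over the whole class, and an efficient implementation for large classes remains open.

# Appendix

Throughout, $\zeta=Ke^{-\lambda}\le\delta^2/192$.

## A Bounds on repercussions

**Lemma 1.** *Fix $\theta$, $j$, $b\in\{0,\varepsilon/2\}$ and an interval $I$ that begins at round $n+1$. Write $\Lambda=\Lambda_j^b(\theta,I)$, $\mu=\sum_I\mu_{t,j}(\theta)$ and $\rho=\sum_I\rho_{t,j}$. For every real $u$,*
$$\Pr(\Lambda\ge u,\ \mu+b\rho\ge0\mid\mathcal F_n)\le e^{-u}, \tag{2}$$
$$\Pr\big(\Lambda<u,\ \mu+(b+\tfrac\varepsilon2)\rho\le0,\ \rho\ge p|I|\ \big|\ \mathcal F_n\big)\le e^{u-|I|/B}. \tag{3}$$

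*Proof.* Let $\eta=\varepsilon/20$ and $V_t=Z_{t,j}(\theta)+(b+\varepsilon/4)c_j(X_t,Y_t)$, so that $|V_t|\le\frac74c_j(X_t,Y_t)$. We have $e^x\le1+x+\frac34x^2$ for $|x|\le1$, and $\frac34(\frac74)^2\eta^2\le\eta\varepsilon/8$. Hence
$$\mathbf E[e^{\pm\eta V_t}\mid\mathcal F_{t-1}]\le\exp\Big(\pm\eta\big(\mu_{t,j}+(b+\tfrac\varepsilon4)\rho_{t,j}\big)+\tfrac{\eta\varepsilon}8\rho_{t,j}\Big).$$
Iterating over $t\in I$ shows that both
$$\exp\big(\Lambda+\eta(\mu+b\rho)\big)\qquad\text{and}\qquad\exp\Big(-\Lambda-\eta\big(\mu+(b+\tfrac\varepsilon2)\rho\big)+\tfrac{\varepsilon^2}{160}\rho\Big)$$
have conditional mean at most one given $\mathcal F_n$. Markov's inequality gives (2) and (3). ∎

**Lemma 2.** *The following bounds hold, where (c) and (d) concern the screen.*

*(a) Given $\mathcal F_{n_l}$, the probability that $\theta$ violates $J$ on $I_l$ without being flagged for $J$ is at most $\zeta$.*

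*(b) $\mathbf E[\ell_l(\theta)\mathbf 1\{\theta\text{ has margin }(\varepsilon/2,p)\text{ on }I_l\}\mid\mathcal F_{n_l}]\le\zeta$.*

*(c) For $n\ge m(\theta)$, the probability that $\theta$ has margin $(\varepsilon,p)$ on $(n-m(\theta),n]$ but is asleep at $n$ is at most $e^{-2\lambda}$.*

*(d) On i.i.d. data, the probability that some $\theta$ with $\max_jg_j(\theta)>-\varepsilon/2$ is awake at $n$ is at most $e^{-2\lambda}$.*

*Proof.* For (a), apply (2) with $b=0$ and $u=\lambda$, and sum over $j\in J$.

For (b), note that $\ell_l(\theta)\le e^\lambda\sum_J\omega_l(J)\phi_{l,J}(\theta)$ and that $\omega_l$ is $\mathcal F_{n_l}$-measurable. By (3) with $b=0$, each flag occurs together with the margin with conditional probability at most $Ke^{\lambda-3\lambda}$.

For (c) and (d), take $b=\varepsilon/2$ and $u=\log(1/q(\theta))+2\lambda$. Summing (3) over $j$ gives (c). For (d), apply (2) to one offending constraint of each such $\theta$, and sum the bounds $q(\theta)e^{-2\lambda}$. ∎

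## B Proof of Theorem 1

Fix a residue class modulo $w$, with elements $n_0<n_1<\cdots$ in $[t_0,T]$. The quantities $Q_l$, $\phi_{l,J}$ and $F_J(l)$ do not depend on the later time in the class at which the algorithm is run.

Let $\sigma_l$ indicate that the budget test passes at $n_l$. The probability that $a(D_{n_l})$ is flagged for $J$ on $I_l$ is $\mathbf E[\sigma_l\bar\phi_{l,J}]$. If $l^*$ is the last index with $\sigma_l=1$, then
$$\sum_l\sigma_l\bar\phi_{l,J}\le F_J(l^*)+1\le\frac{\delta T}{2w}.$$
If there is no such index, the sum is zero. Summing over the $w$ classes, flagged outputs contribute at most $\delta T/2$.

Both $\sigma_l$ and $Q_l$ are $\mathcal F_{n_l}$-measurable. By Lemma 2(a), an unflagged violation therefore has probability at most $\zeta\le\delta/2$ at each $n\ge1$. At $n=0$ the output is NSF. This proves the first claim.

Only awake models are returned, so the second claim follows from Lemma 2(d). ∎

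## C Proof of Theorem 2

The next two lemmas hold for every realization of the data.

**Lemma 3.** $\max_JF_J(i)\le\lambda^{-1}\log k+\sum_{l<i}\bar\ell_l$.

*Proof.* Let $\Phi_l=\sum_Je^{\lambda F_J(l)}$, so that $\Phi_0\le k$. By convexity of log-sum-exp,
$$\log(\Phi_{l+1}/\Phi_l)=\log\sum_J\omega_l(J)e^{\lambda\bar\phi_{l,J}}\le\lambda\bar\ell_l.$$
Sum over $l$ and use $e^{\lambda F_J(i)}\le\Phi_i$. ∎

Let $e_l(\theta)=\ell_l(\theta)$ if $\theta$ is awake at $n_l$, and $e_l(\theta)=1$ otherwise. Let $\Delta_l(\theta)=\mathbf E_{\theta'\sim Q_l}L(\theta',I_l)-L(\theta,I_l)\in[-1,1]$.

**Lemma 4.** *For every $\theta$ and $i$,*
$$\sum_{l<i}\big(\bar\ell_l+4\alpha\Delta_l(\theta)\big)\le16\log\frac1{q(\theta)}+2\alpha^2i+6\sum_{l<i}e_l(\theta). \tag{4}$$
*For every $\theta$ and every finite set $H$ of consecutive epochs,*
$$\sum_{l\in H}\bar\ell_l\le58\log\frac e{q(\theta)}+6\alpha|H|+6\sum_{l\in H}e_l(\theta). \tag{5}$$

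*Proof.* Write $v_{l+1}(\theta)=\psi_lv_l(\theta)+\gamma_lq(\theta)$, where $\psi_l=(1-\gamma_l)v'_l(\theta)/v_l(\theta)$. We claim that
$$16\log\psi_l\ge\bar\ell_l+4\alpha\Delta_l(\theta)-2\alpha^2-6e_l(\theta). \tag{6}$$
We have $16\log(1-\gamma_l)\ge-\bar\ell_l$. If $\theta$ is asleep, this gives (6), because $2\bar\ell_l+4\alpha\le6$.

If $\theta$ is awake, put $y=\bar x_l-x_l(\theta)\in[-\frac12,\frac12]$. Then $y^2\le(\bar\ell_l+\ell_l(\theta)+\alpha^2)/8$, and so
$$16\log(1+y)\ge16(y-y^2)\ge2\bar\ell_l-6\ell_l(\theta)+4\alpha\Delta_l(\theta)-2\alpha^2 .$$
This proves (6). Inequality (4) now follows from $1\ge v_i(\theta)\ge q(\theta)\prod_{l<i}\psi_l$.

For (5), let $\Sigma=\sum_H\bar\ell_l$. We may assume $\Sigma\ge1$. Let $H'$ be the shortest initial part of $H$ with $\sum_{H'}\bar\ell_l\ge1$; this sum is at most $2$. Unrolling the recursion to the end of $H$ and applying (6) gives
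$$1\ge q(\theta)\sum_{l\in H'}\gamma_l\prod_{l'\in H,\,l'>l}\psi_{l'}\ge\frac{q(\theta)}{32}\exp\Big(\frac{\Sigma-2-6\alpha|H|-6\sum_He_l(\theta)}{16}\Big).$$
Since $2+16\log32\le58$, inequality (5) follows. ∎

**Proof of Theorem 2(a).** Here $i=\lfloor n/w\rfloor$. Assign epoch $l<i$ to the regime $s$ that contains round $n_l+1$. Call the epoch *regular* if $(n_l-m(\theta_s),n_l+w]$ lies inside that regime. Regime $s$ has at most $m(\theta_s)/w+2$ irregular epochs.

For a regular epoch, Lemma 2(b,c) gives $\mathbf Ee_l(\theta_s)\le2\zeta$. By Markov's inequality, these terms sum to at most $4\zeta i/\delta$ with probability at least $1-\delta/2$. On this event, Lemma 3 and (5), applied to each regime, give
$$\max_JF_J(i)+1\le1+\frac{\log k}\lambda+\sum_s\Big(70\log\frac e{q(\theta_s)}+\frac{6m(\theta_s)}w\Big)+6\alpha i+\frac{24\zeta i}\delta .$$
The last two terms sum to at most $\delta i/4$. So do the remaining terms, by the hypothesis on $n$ together with $i\ge n/w-1$ and $w/\lambda=3B$. Thus the budget test passes. By Lemma 2(c), $\theta_S$ is awake at $n$ except with probability at most $\zeta\le\delta/2$. ∎

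**Proof of Theorem 2(b).** Every group has mass at least $p$. By Lemma 2(d), except with probability $\zeta$, every model awake at $n_l$ has margin $(\varepsilon/2,p)$. Lemma 2(b) then gives $\mathbf E\bar\ell_l\le2\zeta$.

With probability at least $1-\delta/2$ we therefore have $\sum_{l<i}\bar\ell_l\le4\zeta i/\delta\le\delta i/4$. The hypothesis on $n$ gives $1+\lambda^{-1}\log k\le\delta i/4$, so the budget test passes by Lemma 3. Finally, $\theta^\star$ is awake at $n$ except with probability $\zeta$. ∎

## D Proof of Theorem 3

**Part (a).** By Theorem 1, stage $r$ contributes at most $\frac\delta3\min(T,2^{r+1})$ to the sum of violation probabilities. Over the stages with $2^r\le T$, these minima sum to at most $3T$. On i.i.d. data, the violation probability at each time in stage $r$ is at most $e^{-2\lambda_r}\le\delta$.

**Part (b).** Fix $M$ and an interval $I$ with $|I|\ge8M/\kappa$. Let $z(I)$ count the $n$ with $(n,n+M]\subseteq I$ and $\chi_M(n)=1$.

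Add up the averages of $\mu_{t,j}(\theta^\star)$ over all length-$M$ subintervals of $I$. The result differs from $\sum_I\mu_{t,j}(\theta^\star)$ by at most $M-1$. Hence, for every $j$,
$$\sum_{t\in I}\mu_{t,j}(\theta^\star)\le-\kappa|I|+2M+2z(I).$$
Since $|\mu_{t,j}|\le\rho_{t,j}\le1$, the model $\theta^\star$ has margin $(\kappa/2,\kappa/2)$ on $I$ unless $z(I)>\kappa|I|/8$.

Each residue class contains at most $i_r=\lceil2^r/w_r\rceil$ release times of stage $r$. Our parameters satisfy $i_r\asymp r^2$, $\alpha_ri_r\to\infty$ and $\zeta_r\le e^{-r}$. For large $r$ we also have
$$\varepsilon_r=p_r\le\kappa/2,\qquad 8M/\kappa\le w_r\le m(\theta^\star)\le\min(2w_r,2^r).$$
Within one class, the audit windows and the screening windows of $\theta^\star$ lie in $[1,2^{r+2}]$. Together they cover each round at most three times. Lemma 2(b,c) therefore gives
$$\mathbf E\sum_le_l(\theta^\star)\le2\zeta_ri_r+\frac{24}{\kappa w_r}\sum_{n<2^{r+2}}\mathbf E\chi_M(n).$$
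Divide by $i_r\ge2^r/w_r$, let $r\to\infty$, and then take the infimum over $M$. Assumption 2 yields $\mathbf E\sum_le_l(\theta^\star)=o(i_r)$, uniformly over classes. By (4), also $\mathbf E\sum_l\bar\ell_l=o(i_r)$.

The budget throughout stage $r$ is at least $\delta(i_r-1)/6$. By Lemma 3 and Markov's inequality, the budget test fails with probability $o(1)$, uniformly over the stage.

In joint mode, $\ell_l=\phi_{l,[k]}$. So the probability of NSF or a violation at $n_l$ is at most
$$o(1)+\mathbf Ee_l(\theta^\star)+\mathbf E\bar\ell_l+\zeta_r.$$
These probabilities sum to $o(w_ri_r)=o(2^r)$ over stage $r$. Summing over stages proves (b).

**Part (c).** The hypothesis implies Assumption 2. In all late stages it also gives $\mathbf Ee_l(\theta^\star)\le2\zeta_r$ for each $l$. Thus the probability of NSF tends to zero at individual times.

By (4), over any initial part of a residue class in stage $r$,
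$$\mathbf E\sum_l\Delta_l(\theta^\star)\le\frac{16\log(1/q(\theta^\star))+(2\alpha_r^2+12\zeta_r)i_r}{4\alpha_r}=o(i_r).$$
Failures of the budget test add $o(1)$ to the expected error rate at each time. Summing over classes and stages gives the accuracy claim. The final i.i.d. statement follows because $e^{-2\lambda_r}\to0$. ∎

## E Proof of Theorem 4

### E.1 Upper bound

Run HORAE with confidence level $\delta/2$, the uniform prior, the screen off, and
$$\lambda=\max\big(\lceil\log(768K/\delta^2)\rceil,\ \lceil W/(3B)\rceil\big).$$
Then $W\le w=O(W+\log(K/\delta)/(p\varepsilon^2))$. Let $n^*=\lceil600(B\log k+Sw\log(eN))/\delta\rceil$, and release at a uniformly random time in $(n^*,2n^*]$.

By Theorem 1, the violation probability is at most $(\delta/2)(2n^*)/n^*=\delta$. By Theorem 2(a), the NSF probability is at most $\delta/2$ on every process in the definition of usefulness.

### E.2 The hard problem

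Predictions are binary, $\beta_t$ is uniform, $\tau_j=0$, $Y=0$, and $R(y)\in\{\pm\frac12\}$. Assumption 1 thus holds. The features are $X=(U,A,G)$, with $U\in\{0,\dots,N\}$, $A\in\{0,1\}$ and $G\in\{0,1\}^k$. We set $c_j=G_j$. Model $\theta\in[N]$ predicts $\mathbf 1\{U\ge\theta\}$. A *bad individual* belongs to every group and has $R(0)=R(1)=\frac12$.

Define a law $P^0$ on triples $(A,G,\xi)$ as follows. The bit $A$ equals one with probability $2p$. The vector $G$ is uniform if $A=1$ and zero otherwise. Independently, $\xi\in\{\pm\frac12\}$ has mean $-\varepsilon$.

For $j\in[k]$, let $P^j$ have density $1+A(2G_j-1)f(\xi)$ with respect to $P^0$, where $f(\pm\frac12)=\pm2\varepsilon/(\frac12\mp\varepsilon)$. Under $P^j$, the mean of $\xi$ given $G_j=1$ is $+\varepsilon$.

Under $P^0$ we have $\mathbf Ef=0$ and $\mathbf Ef^2=4\varepsilon^2/(\frac14-\varepsilon^2)\le17\varepsilon^2$. The product of the densities of $P^j$ and $P^{j'}$ therefore has mean $1$ if $j\ne j'$, and mean at most $1+34p\varepsilon^2$ if $j=j'$. With $D=1/(34p\varepsilon^2)$, it follows that
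$$\chi^2\Big(\frac1{|J|}\sum_{j\in J}(P^j)^{\otimes M}\ \Big\|\ (P^0)^{\otimes M}\Big)\le\frac{e^{M/D}}{|J|}. \tag{7}$$

Fix a safe rule with horizon $T$. In either mode it is safe for each single constraint. Put $w_0=D\log(K/(64\delta))$ and $w_1=\max(W,w_0)$. Since $\delta\le1/100$, we have $w_1\asymp W+\log(K/\delta)/(p\varepsilon^2)$.

**Lemma 5 (Short warranties are rare).** *Let the triples $(A_t,G_t,\xi_t)$ be i.i.d. with law $P^0$. Suppose that a schedule, independent of the triples, specifies each $U_t$ and whether each $R_t(y)$ equals $\xi_t$ or $\frac12$. Then the rule releases a model with $w\le w_0$ with probability at most $1/8$.*

*Proof.* Fix $J\in\mathcal J$. Let $E$ be the event that a model $\pi$ is released and
$$\sum_{t\in(\nu,\nu+w]}G_{t,j}\sum_y\pi(X_t,y)R_t(y)\ge0\quad\text{for some }j\in J.$$

We first show that $\Pr(E)\le\delta$. Condition on the whole sequence of individuals. Consider the process that presents these individuals but replaces each, independently with probability $\gamma>0$, by a bad individual. Any output satisfying the displayed inequality for the fixed sequence violates $J$ in this new process. With probability $(1-\gamma)^T$, none of the first $T$ individuals is replaced. Safety thus bounds the conditional probability of $E$ by $\delta/(1-\gamma)^T$. Let $\gamma\to0$ and average over the sequence.

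Now condition instead on the history at release. The subsequent triples are i.i.d. with law $P^0$. Since $R_t(y)\ge\xi_t$, the event $E$ occurs if $\sum_tG_{t,j}\xi_t\ge0$ over the warranty for some $j\in J$. This has probability at least $1/2$ under each $(P^j)^{\otimes w}$ with $j\in J$. By Cauchy–Schwarz and (7), when $w\le w_0$ its probability under $(P^0)^{\otimes w}$ is at least
$$\frac1{4(1+e^{w/D}/K)}\ge\frac1{4(1+1/(64\delta))}\ge8\delta .$$
Hence $8\delta\Pr(\text{release},\,w\le w_0)\le\delta$. ∎

### E.3 The cost on stationary data

Let the *null process* have i.i.d. triples from $P^0$, with $U_t=0$ and $R_t(0)=R_t(1)=\xi_t$. Every model has margin $(\varepsilon,p)$. A rule that is useful on i.i.d. data therefore releases with probability at least $1/2$.

For an integer $M\ge1$, cover $\{0,\dots,T\}$ by at most $T/M+1$ segments $\{sM,\dots,sM+M-1\}$.

First take $M=\lceil w_1/2\rceil$. For a given $s$, follow the null process through round $sM+M-1$ and present only bad individuals afterwards. A release in segment $s$ with $w\ge w_1$ violates every constraint, because more than half of its warranty consists of bad individuals. This event has the same probability under the null process, so that probability is at most $\delta$. Lemma 5 gives $3/8\le\delta(T/M+1)$, and hence
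$$T\ge w_1/(6\delta). \tag{8}$$

Next suppose $k\ge\delta^{-2}$, and take $M=\lfloor\frac D2\log k\rfloor\ge1$. Let $E_s$ be the event of a release in segment $s$. If the triples switch to law $P^j$ after round $sM$, then $E_s$ implies a violation of constraint $j$. So $E_s$ has probability at most $\delta$ under each of these $k$ processes, and hence under their mixture.

The event $E_s$ depends on fewer than $M$ switched rounds. On those rounds, (7) bounds the divergence between the mixture and the null by $k^{-1/2}\le\delta$. By Cauchy–Schwarz, the null probability $x$ of $E_s$ satisfies $x\le\delta+\sqrt{\delta x}$, so $x\le3\delta$. Therefore $1/2\le3\delta(T/M+1)$, and
$$T\ge M/(7\delta). \tag{9}$$

If $k<\delta^{-2}$, then (8) already dominates $\log k/(p\varepsilon^2\delta)$ up to a constant. Together, (8) and (9) prove the last statement of the theorem, and also the $\log k$ term of the main bound.

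### E.4 The cost of the model class

Let $d_0=\lfloor\log_2N\rfloor$, $d=Sd_0$ and $h=\min(1,d/(4T))$. Start from the null process. Make each round a *change point* independently with probability $h$, until $d$ changes have occurred.

Maintain a set of consecutive thresholds, initially $[2^{d_0}]$. At each change point do the following.

1. If the set is a singleton, reset it to $[2^{d_0}]$ and start a new regime.
2. Move $U$ to the largest element of the lower half of the set.
3. Draw a fresh fair bit $b$, and keep the half of the set that predicts $b$ at $U$.
4. From this round until the next change, set $R_t(b)=\xi_t$ and $R_t(1-b)=\frac12$.

Given the change points and bits, the rounds are independent and there are at most $S$ regimes. In each regime, the surviving threshold has margin $(\varepsilon,p)$ in every round. Safety and usefulness apply to each of these conditional processes, so we may average them.

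The rule releases with probability at least $1/2$. By Markov's inequality, all $d$ changes occur by time $T$ with probability at most $1/4$. By Lemma 5, with probability at least $1/8$ the rule therefore releases a model with $w\ge w_1$ before the changes are exhausted.

Condition on such a history. With probability at least $1-e^{-hw_1/2}$, the next change falls in the first $\lceil w/2\rceil$ rounds of the warranty. Suppose it does, and condition also on all change times. At least $w/2$ warranty rounds are then governed by bits drawn after the release.

For such a round, let $a_t$ be the probability that the released model predicts the opposite of the current bit, given $G_{t,1}=1$. Then
$$\mu_{t,1}=p\big(-\varepsilon+(\tfrac12+\varepsilon)a_t\big).$$
The value $U_t$ is determined by earlier bits and the current bit is fair, so $\mathbf Ea_t=\frac12$. The average of the $a_t$ over these rounds lies in $[0,1]$ and has mean $\frac12$. It is therefore at least $\frac14$ with probability at least $\frac13$. The other warranty rounds have $\mu_{t,1}\ge-p\varepsilon$, so in that case
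$$\sum_{t\in(\nu,\nu+w]}\mu_{t,1}\ge pw\Big(-\varepsilon+\frac{1/2+\varepsilon}8\Big)>0 .$$

Safety now gives $\delta\ge\frac1{24}(1-e^{-hw_1/2})$. For $\delta\le1/100$ this implies $hw_1\le64\delta<1$. As $w_1\ge1$, we must have $h=d/(4T)$, and so
$$T\ge\frac{S\lfloor\log_2N\rfloor\,w_1}{256\,\delta}.$$
Combined with Section E.3, this completes the lower bound. ∎
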